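\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{conjecture}[thm]{Conjecture}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Ind}{\bm{1}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\Reg}{\mathrm{R}_{\bmu}}
\newcommand{\EA}{\mathcal{A}}
\newcommand{\EC}{\mathcal{C}}
\newcommand{\EF}{\mathcal{F}}
\newcommand{\EI}{\mathcal{I}}
\newcommand{\EW}{\mathcal{W}}
\newcommand{\EX}{\mathcal{X}}
\newcommand{\nl}{\underline{n}}
\newcommand{\tl}{\underline{\theta}}
\newcommand{\negl}{\mathrm{negl}}
\newcommand{\gap}{\mathrm{gap}}
\allowdisplaybreaks

\title{The Exact Polynomial Rate of the Bayes Optimal Algorithm\\ in Frequentist Best Arm Identification}
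\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-budget best arm identification with $K$ normal arms and $T$ samples. Komiyama showed that the Bayes optimal algorithm has frequentist simple regret $\Omega(T^{-C})$ on a three-armed instance with two tied arms. That proof gives a constant $C$ in the hundreds and no upper bound. We determine the rate. Suppose that exactly two arms are tied, that $r\ge1$ arms lie above them, and that the means of these $r$ arms exceed the tied mean by $D$ in total. Then, for any $K\ge3$, the simple regret is
\[
T^{-(r+1/2)}\exp\left(-D\sqrt{2\log T}+O\bigl((\log\log T)^8\bigr)\right).
\]
In particular, the exponent on Komiyama's instance is $3/2$. The proof rests on two inequalities for the exact solution of the Bellman equation. One compares the value of a single sample with that of a block of samples, and the other bounds how unevenly an optimal policy can spend its budget.
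\end{abstract}

\section*{Quote}
Edward Young wrote the following line in \emph{Night Thoughts} (1742).
\begin{quote}
Procrastination is the thief of time.
\end{quote}
A Bayesian forecaster has a good reason to postpone sampling an unpromising arm: the contest between the leading arms is usually settled early, and the leftover samples cost nothing. This paper computes how often the leftover samples fail to appear when they are needed.

\section{Introduction}

In fixed-budget best arm identification (BAI; \citealt{Audibert10}), a forecaster divides $T$ samples adaptively among $K$ arms and then recommends one arm. Given a prior, the best possible algorithm is the solution of a dynamic program, and we call it the Bayes optimal algorithm. It is too expensive to compute, but it is the target that lookahead methods such as the knowledge gradient \citep{Frazier08} approximate. We ask how well it performs when the means of the arms are fixed.

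\citet{Komiyama22} proved that it can perform badly. On the instance $(0,0,\Delta)$ its simple regret is $\Omega(T^{-C})$, whereas even uniform sampling has exponentially small regret. The constant obtained there exceeds $380$. The theorem therefore leaves open whether the failure is a remote possibility or occurs at a low order in $1/T$.

We show that it occurs at a low order: the regret on this instance is $T^{-3/2+o(1)}$. More generally, we find the exponent and the next term of the expansion for every instance whose only tie is between two suboptimal arms. The exponent depends only on the rank of the tied pair, and the gaps enter through the second term. To our knowledge, these are the first matching bounds on the frequentist regret of this algorithm with more than two arms.

The rest of this section fixes the problem. Section~\ref{sec_boa} defines the algorithm and Section~\ref{sec_main} states the result. Section~\ref{sec_proof} derives it from seven lemmas, whose ideas are explained in Section~\ref{sec_sketch}. Sections~\ref{sec_related} and~\ref{sec_disc} cover related work and open questions. The appendices prove the lemmas.

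\subsection{Problem setup}

Arm $i\in[K]$ has an unknown mean $\mu_i\in\mathbb{R}$, and each draw of it returns an independent $\Normal(\mu_i,1)$ reward. In each of $T$ rounds the forecaster draws one arm, chosen from the history and possibly an external randomizer. It then recommends an arm $J(T)$. With $\mu^*=\max_i\mu_i$, the frequentist simple regret is
\[
\Reg(T)=\mu^*-\Ex_{\bmu}[\mu_{J(T)}].
\]
The Bayesian simple regret is its average over a prior on $\bmu$.

\subsection{Convergence rates}

For fixed $\bmu$, uniform sampling and successive rejects have regret $e^{-\Omega(T)}$ \citep{Audibert10}. The Bayesian simple regret under a regular prior is of order $1/T$ instead; see \citet{KAKQ} for Bernoulli arms. It is dominated by instances whose two best means differ by $O(T^{-1/2})$. A Bayes optimal algorithm can therefore accept a polynomially small risk of a large error in exchange for a few more samples on a close pair. Our theorem measures that risk.

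\section{Bayes Optimal Algorithm and Loss Function}\label{sec_boa}

\subsection{Posterior and state evolution}

As in \citet{Komiyama22}, the prior is flat and the first $K$ rounds draw each arm once. A \emph{state} $z=(x,n)$ lists the empirical means $x_i$ and the counts $n_i\ge1$. A \emph{position} $(z,s)$ is a state together with the number $s$ of draws that remain. The position of a round is the one before its draw.

We write $\Prob_\theta$ for the law of the future rewards when the means are $\theta$. We write $\Prob_z$ for the Bayesian law, under which the $\theta_i\sim\Normal(x_i,1/n_i)$ are independent. Under $\Prob_z$, the next $k$ draws of arm $i$ change $x_i$ by a centered normal variable of variance
\[
\sigma_i(k)^2=\frac1{n_i}-\frac1{n_i+k}=\frac{k}{n_i(n_i+k)}.
\]
Let $z^{+i}$ be the random state after one such draw.

\subsection{Value function and loss function}

The optimal expected mean of the recommended arm satisfies
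\[
U(z,0)=\max_ix_i,\qquad U(z,s)=\max_i\Ex_z[U(z^{+i},s-1)].
\]
The loss, the loss when arm $i$ is drawn first, and the total gain from sampling are
\[
V(z,s)=\Ex_z[\max_i\theta_i]-U(z,s),\quad V_i(z,s)=\Ex_z[V(z^{+i},s-1)],\quad G(z,s)=U(z,s)-U(z,0).
\]

\subsection{Expected Bellman improvement}

The expected Bellman improvement (EBI) of \citet{Komiyama22} is
\[
B_i(z,s)=V(z,s-1)-V_i(z,s)=\Ex_z[U(z^{+i},s-1)]-U(z,s-1).
\]
It is nonnegative because a reward can be ignored. Its maximum
\[
B(z,s)=\max_iB_i(z,s)=U(z,s)-U(z,s-1)
\]
is the marginal value of the budget.

\begin{definition}[Bayes optimal algorithm]
An algorithm is Bayes optimal if, after the first $K$ rounds, it always draws a maximizer of $B_i(z,s)$, and it finally recommends a maximizer of $x_i$. Ties may be broken in any way.
\end{definition}

\section{Main Result: The Rate of the Bayes Optimal Algorithm}\label{sec_main}

\begin{thm}[Main theorem]\label{thm_main}
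Let $K\ge3$ and $\mu_1=\mu_2<\mu^*$. Put
\[
\EI=\{j\ge3:\mu_j\ge\mu_1\},\quad r=|\EI|,\quad D=\sum_{j\in\EI}(\mu_j-\mu_1),\quad F(T)=T^{-(r+1/2)}e^{-D\sqrt{2\log T}}.
\]
There are $C$ and $T_0$, depending only on $K$ and $\bmu$, such that every Bayes optimal algorithm satisfies the following for $T\ge T_0$.
\begin{itemize}
\item[(a)] $\Reg(T)\ge F(T)\exp(-C(\log\log T)^8)$.
\item[(b)] If $\mu_2,\dots,\mu_K$ are distinct, then $\Reg(T)\le F(T)\exp(C(\log\log T)^2)$.
\end{itemize}
\end{thm}

The lower bound applies whenever two suboptimal arms are tied. The bounds match when there is no second tie, which is the case for almost every such instance.

\begin{remark}[Three arms]
For $K=3$ the condition in (b) is automatic. On $\bmu=(0,0,\Delta)$ with $\Delta>0$,
\[
\log\Reg(T)=-\tfrac32\log T-\Delta\sqrt{2\log T}+O\bigl((\log\log T)^8\bigr).
\]
Hence the bound $\Omega(T^{-C})$ of \citet{Komiyama22} holds on this instance if and only if $C>3/2$.
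\end{remark}

\section{Proof of Theorem~\ref{thm_main}}\label{sec_proof}

The rate is a product of two costs. First, the empirical means of arms 1 and 2 must be within about $1/T$ of each other near the end, which has probability about $T^{-1/2}$. A draw of either arm is then worth about $1/T$. Second, each $j\in\EI$ must look bad enough to be worth less than that. The cheapest way is a first reward near $\mu_1-\sqrt{2\log T}$, which has probability about $T^{-1}e^{-(\mu_j-\mu_1)\sqrt{2\log T}}$.

The EBI is invariant under a common shift of the means, so we assume $\mu_1=\mu_2=0$. Throughout, $T$ is large, and $c,C>0$ denote constants that depend only on $K$ and $\bmu$. We set
\[
L=\log T,\quad \ell=\log L,\quad \Lambda=L^{17},\quad C_K=2(5K^2)^K,\quad v_0=\lfloor T/(8KC_K)\rfloor.
\]
We write $a\lesssim b$ for $a\le L^Cb$, and $\negl$ for a term of size at most $e^{-cL^2}$. The letter $\xi$ denotes a standard normal variable and $e_i$ is the $i$th unit vector. Positions have between $2$ and $K$ arms and satisfy $\sum_in_i+s\le T$. A \emph{run} is a trajectory of an optimal policy from some position.

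A position (or its round) is \emph{active} if $B(z,s)\ge e^{-\Lambda}$. Arm $i$ is \emph{live} if
\[
x_i+\Lambda\sigma_i(s)\ge\max_j\{x_j-\Lambda\sigma_j(s)\}.
\]
For a run with true means $\theta$, define the events
\begin{align*}
\EC&=\{|x_i-\theta_i|\le L/\sqrt{n_i}\text{ for all arms, in all states of the run}\},\\
\EA_v&=\{\text{every round with at least $v$ draws remaining is active}\}.
\end{align*}
A union bound gives $\Prob_{\bmu}[\EC^c]=\negl$ for the whole experiment. Also $\Prob_z[\EC^c]=\negl$ under any policy, because $\theta_i$ is conditionally $\Normal(x_i,1/n_i)$ in every state.

The first two lemmas are the structural inequalities behind both bounds.

\begin{lem}[One draw against a block]\label{lem_block}
For every state $z$ and all $1\le k\le s$,
\[
U(z,s)-U(z,s-k)\le e^{C\log^2(2k)}B(z,s),
\]
where $C$ depends only on $K$.
\end{lem}

\begin{lem}[Balance]\label{lem_balance}
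The following hold in every position.
\begin{itemize}
\item[(a)] $B_i(z,s)\le\Ex[U((x+\xi e_i/n_i,n),s-1)]-U(z,s-1)\le1/n_i$.
\item[(b)] If an optimal policy draws arm $i$, then $n_i\le\sum_{j\ne i}(n_j+s)$.
\item[(c)] If the position is active, then the drawn arm is live, and the sum in (b) may be restricted to live arms.
\end{itemize}
\end{lem}

The next three lemmas describe runs that remain active for a long time.

\begin{lem}[Two heavily drawn arms]\label{lem_window}
\leavevmode
\begin{itemize}
\item[(a)] A position with $\|x\|_\infty\le3L$ and $\min_in_i\le3L^7$ is active.
\item[(b)] Let $v\ge1$ be an integer and let a run start with at least $C_Kv$ draws. Suppose that its rounds with $s\in[v,C_Kv]$ are all active. Then one of them has two live arms $a,b$ with $n_a,n_b\ge v$. On $\EC$, these arms satisfy $|\theta_a-\theta_b|\le4\Lambda/\sqrt v$.
\end{itemize}
\end{lem}

\begin{lem}[Long contests are rare]\label{lem_contest}
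Consider a run from $(z,s)$ with $n_a,n_b\ge v_0$. Let $\delta\in(0,1]$ be such that $|\theta_i-\theta_j|\ge\delta$ for all pairs $\{i,j\}\neq\{a,b\}$, and put $H=\lceil(5\Lambda/\delta)^2\rceil$.
\begin{itemize}
\item[(a)] Let $H\le v\le\min(v_0,s/C_K)$. On $\EC\cap\EA_v$, arms $a$ and $b$ are both live in some round with $s^*\in[v,C_Kv]$ draws remaining. Up to and including that round, every other arm $j$ that is live or has $\theta_j>\theta_a$ satisfies $n_j<H$.
\item[(b)] For every $v\ge1$, uniformly in $z,\theta$ and $\delta$,
\[
\Prob_\theta[\EC\cap\EA_v\mid\text{the reward sequences of the arms other than }a,b]\lesssim\frac{\sqrt v+1/\delta}{\sqrt s}.
\]
\end{itemize}
\end{lem}

\begin{lem}[Necessary underestimation]\label{lem_end}
Consider an active position with $s\le L^{37}$, $n_1,n_2\ge v_0$ and $|x_i-\mu_i|\le L/\sqrt{n_i}$ for all $i\in[K]$. Suppose that every arm $j\ge3$ that is live or belongs to $\EI$ has $n_j\le s/L^2$. If an optimal policy draws arm 1 or 2, then
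\[
\sqrt{n_j}\,x_j\le-\sqrt{2L-C\ell^2}\qquad\text{for all }j\in\EI.
\]
\end{lem}

For the lower bound, put
\[
m=\lceil L^6\rceil,\qquad y=\sqrt{2L+2\ell^6},\qquad\nl=\min(n_1,n_2),\qquad\omega^2=\frac{s}{\nl(\nl+s)}.
\]

\begin{definition}[Regular positions and dormant arms]
A $K$-armed position with $s\ge1$ and $\sum_in_i+s=T$ is \emph{regular} if $\|x\|_\infty\le L$, every $j\ge3$ has $n_j\le L^2$ and $\sqrt{n_j}\,x_j\le-2\ell^2$, and one of the following holds.
\begin{itemize}
\item It is \emph{early}: $n_i\le m$ and $\ell^2\le\sqrt{n_i}\,x_i\le1.1\ell^2$ for $i=1,2$.
\item It is \emph{late}: $\max(n_1,n_2)>m$, $\min(x_1,x_2)\ge-L^{-2}$, $\nl+s\ge T/(2K)$, and
\[
(x_1-x_2)^2\le(\ell^5+L/s)\,\omega^2.
\]
\end{itemize}
An arm $j\ge3$ is \emph{dormant} if $\sqrt{n_j}\,x_j\le-y$.
\end{definition}

\begin{lem}[Sufficient underestimation]\label{lem_dormant}
In a regular position, no optimal policy draws a dormant arm.
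\end{lem}

\begin{lem}[Probability of a regular run]\label{lem_run}
Let $\EW$ be the event that every arm in $\EI$ has first reward at most $-y$, that the positions of rounds $K+1,\dots,T$ are regular, and that the final value of $x_1$ exceeds $-1$. Then $\Prob_{\bmu}[\EW]\ge F(T)e^{-C\ell^8}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
(a) On $\EW$, the arms in $\EI$ are dormant after their first draw, and by Lemma~\ref{lem_dormant} they are never drawn again. Their final empirical means are below $x_1$, so $J(T)\notin\EI$. Thus $\Reg(T)\ge\mu^*\Prob_{\bmu}[\EW]$, and Lemma~\ref{lem_run} applies.

(b) Let $\delta$ be the minimum of $1$ and the gaps of all pairs other than $\{1,2\}$. Take $H$ from Lemma~\ref{lem_contest} and $v=\lceil L^2H\rceil=O(L^{36})$.

Suppose that $\EC$ holds and $J(T)$ is suboptimal. Its final empirical mean is at least that of the best arm, so one of these two arms is drawn at most $CL^2$ times. By Lemma~\ref{lem_window}(a), all rounds after the first $K$ are active. By Lemma~\ref{lem_window}(b), when $v_0$ draws remain there are two arms with counts at least $v_0$ whose means differ by $o(1)$. They must be arms 1 and 2.

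Apply Lemma~\ref{lem_contest}(a) from that position. Drawn arms are live, so arms $j\ge3$ are drawn fewer than $KH$ times up to the round with $s^*$ draws remaining. Hence arm 1 or 2 is drawn in a round with $s\in[s^*,s^*+KH]$. Lemma~\ref{lem_end} applies to that round. Writing $x_{j,n}$ for the mean of the first $n$ rewards of arm $j$, and $y'=\sqrt{2L-C\ell^2}$, we conclude that
\[
\EX'=\bigcap_{j\in\EI}\bigcup_{n<H}\{\sqrt n\,x_{j,n}\le-y'\}
\]
occurs. This event depends only on the reward sequences of arms $j\ge3$, and
\[
\Prob_{\bmu}[\EX']\le\prod_{j\in\EI}He^{-(y'+\mu_j)^2/2}\le T^{-r}e^{-D\sqrt{2L}+C\ell^2}.
\]
Condition on those sequences and on the history until $v_0$ draws remain. Lemma~\ref{lem_contest}(b) then gives
\[
\Prob_{\bmu}[\mu_{J(T)}<\mu^*]\le\negl+L^CT^{-1/2}\Prob_{\bmu}[\EX']\le F(T)e^{C\ell^2}.
\]
The regret is at most a constant times this probability.
\end{proof}

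\section{Proof Sketches of Lemmas~\ref{lem_block}, \ref{lem_balance} and~\ref{lem_dormant}}\label{sec_sketch}

This section is informal. The full proofs are in the appendices.

\subsection{Sketch of the proof of Lemma~\ref{lem_block}}

Comparisons with explicit policies readily bound the value of a block of draws. The algorithm, however, acts on the value of a single draw, and the value of information need not be concave in the number of draws \citep{Frazier10}. We use the fact that the value of one spare draw is a supermartingale along a run. A noticeable part of the gain of a run is collected after its first $s/(2K)$ rounds, when the horizon is shorter by a constant factor. This gives a recursion with $O(\log s)$ levels, each of which loses a polynomial in $s$.

\subsection{Sketch of the proof of Lemma~\ref{lem_balance}}

A free draw of arm $i$ is worth at most a normal perturbation of $x_i$ of size $1/n_i$, and at least one of size $1/(n_i+s)$. Moving $x_i$ is equivalent to moving all other means in the opposite direction. Convexity of $U$ then bounds $B_i$ by a weighted sum of the other EBIs.

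This lemma is what fixes the exponent $1/2$. A controller who chooses the step variances of a martingale can change the exponent of the probability that it ends near zero \citep{GPZ,AZ}. Lemma~\ref{lem_balance} shows that, late in a run, the algorithm makes almost no use of this freedom.

\subsection{Sketch of the proof of Lemma~\ref{lem_dormant}}

\citet{Komiyama22} bounds $B_j$ by the loss from ignoring arm $j$ forever. For a dormant arm in the middle of a run, this bound is about $T^{-1}$, whereas $B$ is about $T^{-3/2}$. We compare instead with a policy that postpones arm $j$ until the contest among the other arms is settled. Lemma~\ref{lem_contest} shows that this policy rarely runs out of samples, which supplies the missing factor $T^{-1/2}$. In early positions the level of arms 1 and 2 is still uncertain. There we show that it is strictly better to learn this level before drawing arm $j$.

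\section{Related Work}\label{sec_related}

\noindent\textbf{The Bayes optimal algorithm:}
The closest work is \citet{Komiyama22}. We take from it the EBI, the removal of an arm by simulating its rewards, and the idea of combining a bad first reward with a persistent near tie. The dynamic program is also studied by \citet{Frazier08}, who show that measurements never hurt and solve the two-armed case, and by \citet{Peng18}, who develop approximations of its value function.

\noindent\textbf{Best arm identification:}
\citet{Audibert10} and \citet{Carpentier16} give exponential upper and lower bounds for the fixed-budget problem, and \citet{KTH22} study its minimax rate. \citet{Degenne23} and \citet{Goldberger26} prove obstructions to matching the best static allocation on all instances. These works concern the rates that a well-designed frequentist algorithm can attain.

\noindent\textbf{Ranking and selection:}
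\citet{Wu18} show that sequential optimal computing budget allocation with a fixed initial sample does not have exponentially small error. \citet{LiWan26} show that, for normal arms with tied inferior means, every consistent procedure that tracks the optimal static allocation has error exponent zero. Their result concerns a different class of algorithms and does not identify a polynomial rate.

\section{Discussion}\label{sec_disc}

We have found the first two terms of $\log\Reg(T)$ for the Bayes optimal algorithm on instances with a single suboptimal tie. The tie contributes $1/2$ to the exponent, each arm above it contributes $1$, and the arms below it contribute to neither term. The result is asymptotic. We have not optimized the logarithmic factors, and the resulting $T_0$ is very large.

With several ties we prove only the lower bound. The obstacle is that the contest could pass late in the run from one tied pair to another with smaller counts. We expect that this does not affect the rate, and that a third arm at the tied level need not be underestimated.

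\begin{conjecture}[Open problem: several ties]
If $r$ arms lie strictly above the largest repeated suboptimal mean, then $\Reg(T)=T^{-(r+1/2)+o(1)}$.
\end{conjecture}

\appendix

\section{General Lemmas}

Let $\phi_v$ be the $\Normal(0,v)$ density and $\psi(u)=\Ex(\xi-u)_+$. We use the standard bounds
\[
\frac{c\,e^{-u^2/2}}{1+u^2}\le\psi(u)\le\tfrac12e^{-u^2/2}\qquad(u\ge0).
\]
We also use the following \emph{maximal inequality}. If a martingale starts at zero and has conditionally normal increments whose variances sum to at most $v$, then it ever exceeds $t>0$ with probability at most $e^{-t^2/(2v)}$.

Drawing only arm $i$, $k\le s$ times, shows that
\begin{equation}\label{eq_single}
G(z,s)\ge\sigma_i(k)\,\psi\bigl(d_i/\sigma_i(k)\bigr),\qquad d_i=\bigl|x_i-\max_{j\ne i}x_j\bigr|.
\end{equation}

For two arms $a,b$, let $\nl=\min(n_a,n_b)$ and $Y=\nl(x_a-x_b)$. Suppose that $i\in\{a,b\}$ is drawn with reward $\theta_i+\xi$, and let $\nl'$ be the new minimum count. Since $x_i$ increases by $(\theta_i+\xi-x_i)/(n_i+1)$, the new value of $Y$ is
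\begin{equation}\label{eq_Y}
Y+\beta\pm\gamma\xi,\qquad\gamma=\frac{\nl'}{n_i+1}\in\Bigl[\frac{\nl}{n_i+1},1\Bigr],\qquad|\beta|\le|x_a-x_b|+|x_i-\theta_i|.
\end{equation}
Given $\theta$, the sign, $\beta$ and $\gamma$ are determined before the reward is seen.

The next lemma adapts the reduction of \citet{Komiyama22}.

\begin{lem}[Removing arms]\label{lem_remove}
Let $z_S$ be the restriction of $z$ to a set $S$ of arms, and let $i_0\in S$. Put $\tau_j^2=\sigma_j(s)^2+\sigma_{i_0}(s)^2$ and $\varepsilon=\sum_{j\notin S}\Ex(x_j-x_{i_0}+\tau_j\xi)_+$. Then $U(\cdot,t)$ for $t\le s$, $B(\cdot,s)$, and $B_i(\cdot,s)$ for $i\in S$ each differ by at most $\varepsilon$ between $z$ and $z_S$. Moreover, $B_j(z,s)\le\varepsilon$ for $j\notin S$.
\end{lem}
\begin{proof}
In the final state, $\max_ix_i\le\max_{i\in S}x_i+\sum_{j\notin S}(x_j-x_{i_0})_+$. The sum has expectation at most $\varepsilon$, by Jensen's inequality after revealing $s$ rewards of every arm. A policy for $z$ becomes a randomized policy for $z_S$ when the rewards outside $S$ are simulated. Hence $0\le U(z,t)-U(z_S,t)\le\varepsilon$, and the same holds when the first draw is prescribed to be $i\in S$. If the first draw is $j\notin S$, the value is at most $U(z_S,s-1)+\varepsilon\le U(z,s-1)+\varepsilon$. Taking differences proves the claims.
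\end{proof}

\begin{lem}[Uniform sampling]\label{lem_unif}
Let $s\ge K$ and $w=2L/\sqrt{\lfloor s/K\rfloor}$, and let $\gap(\theta)$ be the difference between the two largest coordinates of $\theta$. Then
\[
V(z,s)\le\Ex_z\bigl[w\Ind[\gap(\theta)\le w]+4Ke^{-L^2/2}\|\theta\|_\infty\bigr].
\]
\end{lem}
\begin{proof}
Draw each arm $\lfloor s/K\rfloor$ times and recommend the arm with the best mean of the new rewards. Given $\theta$, all these means are within $w/2$ of the truth except with probability $2Ke^{-L^2/2}$. In that case the regret is at most $w$, and it is zero if $\gap(\theta)>w$.
\end{proof}

\begin{lem}[Shortening the budget]\label{lem_scale}
Uniformly over states $z$ and $k\le3L^7$,
\[
V(z,v_0-k)\le(1+L^C/T)\,V(z,v_0)+\negl.
\]
\end{lem}
\begin{proof}
Shift the means so that $\max_i(x_i-L/\sqrt{n_i})=0$, and remove the arms with $x_j+L/\sqrt{n_j}<0$. This changes $\Ex_z\max_i\theta_i$ by $\negl$, and by Lemma~\ref{lem_remove} it changes $U$ by $\negl$. We may thus assume $|x_i|\le L/\sqrt{n_i}$ for all $i$.

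We use Brownian rescaling, a classical device in sequential testing \citep{Chernoff61}. Let $q=(v_0-k-K)/v_0$, so that $1-q\lesssim1/T$. Interpolate the partial sums of the rewards of arm $i$ by independent Brownian bridges. This produces a Brownian motion with drift $\theta_i$ without knowledge of $\theta_i$. Its increments over intervals of length $q$, divided by $\sqrt q$, are independent $\Normal(\sqrt q\,\theta_i,1)$ variables. Feed them to an optimal policy for $(z,v_0)$. This takes at most $qv_0+K=v_0-k$ real draws.

If $R(\theta)$ is the regret of that optimal policy at $\theta$, we obtain
\[
V(z,v_0-k)\le q^{-1/2}\,\Ex_z[R(\sqrt q\,\theta)].
\]
On the box $\{|\theta_i|\le3L/\sqrt{n_i}\text{ for all }i\}$, the log ratio of the densities of $\sqrt q\,\theta$ and $\theta$ is $O(L^2(1-q))$. The complement of the box contributes $\negl$, because $0\le R(\theta)\le2\|\theta\|_\infty$. Since $\Ex_z[R(\theta)]=V(z,v_0)$, the lemma follows.
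\end{proof}

\section{Proof of Lemma~\ref{lem_block}}

Let $A_s\in[1,\infty]$ be the least constant such that $G(z,1)\le A_sB(z,u+1)$ for all states $z$ and all $0\le u\le s$. Let $z=z_0,z_1,\dots,z_s$ be a run from $(z,s)$ under $\Prob_z$. Then $U(z,s)=\Ex U(z_u,s-u)$ and $U(z,s+1)\ge\Ex U(z_u,s+1-u)$, so
\[
B(z,s+1)\ge\Ex B(z_u,s+1-u).
\]
The draw at $z_u$ increases the expected largest mean by at most $G(z_u,1)$. Also $U(z,t)\ge\Ex U(z_t,0)$. Therefore, whenever $A_{s-t}<\infty$,
\begin{equation}\label{eq_rec}
U(z,s)-U(z,t)\le\sum_{u=t}^{s-1}\Ex G(z_u,1)\le(s-t)A_{s-t}B(z,s+1).
\end{equation}

We next bound the left side from below. For independent standard normal $\xi_i$, the function $\sigma\mapsto\Ex\max_i(x_i+\sigma_i\xi_i)-\max_ix_i$ is convex, vanishes at zero, and is nondecreasing in each $\sigma_i\ge0$. Multiplying every $\sigma_i$ by at least $\lambda\ge1$ therefore multiplies it by at least $\lambda$. Let $\bar G(t)$ be its value at $(\sigma_i(t))_i$. This is the gain from $t$ draws of every arm, so $G(z,t)\le\bar G(t)\le G(z,Kt)$. Since
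\[
\frac{\sigma_i(2t)^2}{\sigma_i(t)^2}=1+\frac{n_i}{n_i+2t}\ge1+\frac1{3t}\ge\Bigl(1+\frac1{7t}\Bigr)^2,
\]
we have $\bar G(2t)-\bar G(t)\ge G(z,1)/(7t)$. The same argument for a single arm gives $G(z,2)-G(z,1)\ge G(z,1)/7$.

Thus $A_1\le7$, and \eqref{eq_rec} with $t=1$ gives $A_s\le7sA_{s-1}$. In particular, all $A_s$ are finite. For $s\ge2K$, take $t=\lfloor s/(2K)\rfloor\ge s/(4K)$. Then $U(z,s)-U(z,t)\ge\bar G(2t)-\bar G(t)$, and \eqref{eq_rec} gives
\[
A_s\le\max\bigl\{A_{s-1},\ 7s^2A_{\lfloor(1-1/(4K))s\rfloor}\bigr\}.
\]
By induction, $A_s\le e^{C\log^2(2s)}$. Finally, \eqref{eq_rec} with horizon $s-1$ yields
\[
U(z,s)-U(z,s-k)\le\bigl(1+(k-1)A_{k-1}\bigr)B(z,s),
\]
which proves the lemma. \qed

\section{Proof of Lemma~\ref{lem_balance}}

(a) Let $W_i$ be independent standard Brownian motions. Consider a game with $s-1$ draws and nondecreasing clocks $a_i(k)\le2$. After $k\ge0$ draws of arm $i$ the player knows $W_i$ on $[0,a_i(k)]$, and recommending $i$ pays $x_i+W_i(2)$. By the Markov property and backward induction, the value for the clocks $a_i(k)=\sigma_i(k)^2$ is
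\[
f(x):=U((x,n),s-1).
\]
The function $f$ is a supremum of affine functions whose gradients are probability vectors. Hence it is convex and $1$-Lipschitz in each coordinate, and $f(x+t\sum_ie_i)=f(x)+t$.

Advancing a clock reveals more and cannot lower the value. Changing only the clock of arm $i$ to $\sigma_i(k+1)^2$ gives the value $f(x)+B_i(z,s)$. Changing it to $t^2+\sigma_i(k)^2$ gives the value $\Ex f(x+t\xi e_i)$. For $0\le k\le s-1$,
\[
\frac1{(n_i+s)^2}\le\sigma_i(k+1)^2-\sigma_i(k)^2\le\frac1{n_i^2}.
\]
It follows that
\begin{equation}\label{eq_sandwich}
\Ex f\Bigl(x+\frac{\xi e_i}{n_i+s}\Bigr)\le f(x)+B_i(z,s)\le\Ex f\Bigl(x+\frac{\xi e_i}{n_i}\Bigr).
\end{equation}
Together with the Lipschitz property, this proves (a).

(b) Put $w_j=(n_j+s)/n_i$ for $j\ne i$. We claim that
\begin{equation}\label{eq_weighted}
B_i(z,s)\le B(z,s)\sum_{j\ne i}w_j.
\end{equation}
This is trivial if $\sum_jw_j>1$. Otherwise, shift invariance and convexity give
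\[
\Ex f\Bigl(x+\frac{\xi e_i}{n_i}\Bigr)=\Ex f\Bigl(x-\sum_{j\ne i}\frac{\xi e_j}{n_i}\Bigr)\le\Bigl(1-\sum_{j\ne i}w_j\Bigr)f(x)+\sum_{j\ne i}w_j\,\Ex f\Bigl(x-\frac{\xi e_j}{n_j+s}\Bigr),
\]
and \eqref{eq_sandwich} gives $B_i\le\sum_{j\ne i}w_jB_j$. For a drawn arm $B_i=B$, which is positive by Lemma~\ref{lem_block} and \eqref{eq_single}. So \eqref{eq_weighted} implies (b).

(c) Apply Lemma~\ref{lem_remove} with $S$ the set of live arms and $i_0$ a maximizer of $x_j-\Lambda\sigma_j(s)$. Then $\varepsilon\le Ke^{-\Lambda^2/2}<B$, so the drawn arm $i$ is live. Let $\Sigma=\sum_{j\in S\setminus\{i\}}(n_j+s)$. Inequality \eqref{eq_weighted} for $z_S$, which is trivial if $|S|=1$, gives $n_i(B-\varepsilon)\le(B+\varepsilon)\Sigma$. Hence $n_i-\Sigma\le2KT\varepsilon/B<1$. Both $n_i$ and $\Sigma$ are integers, so $n_i\le\Sigma$. \qed

\section{Proof of Lemma~\ref{lem_window}}

(a) Some arm has $\sigma_i(1)\ge L^{-7}/4$, and $d_i\le6L$. By \eqref{eq_single} and Lemma~\ref{lem_block} with $k=s$,
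\[
B\ge e^{-CL^2}G(z,s)\ge e^{-CL^{16}}\ge e^{-\Lambda}.
\]

(b) Suppose that no such round exists. In each round of the window, the drawn arm $i$ is live. So either $n_i<v$, or all other live arms have counts below $v$. In both cases $n_i\le2Ks$, by Lemma~\ref{lem_balance}(c).

Let $\kappa=5K^2$ and consider the $K+1$ disjoint ranges $s\in(v\kappa^k,2v\kappa^k]$, $k=0,\dots,K$. In range $k$, some arm is drawn at least $v\kappa^k/K$ times. Two ranges $k>k'$ share this arm. When it is drawn in range $k'$, its count is at least $v\kappa^{k'+1}/K=5Kv\kappa^{k'}>2Ks$, a contradiction.

Finally, two live arms with counts at least $v$ satisfy $|x_a-x_b|\le2\Lambda/\sqrt v$. On $\EC$ this gives $|\theta_a-\theta_b|\le2(\Lambda+L)/\sqrt v$. \qed

\section{Proof of Lemma~\ref{lem_contest}}

(a) On $\EC$, if $n_i,n_j\ge H$ and $\theta_i-\theta_j\ge\delta$, then $x_i-x_j>2\Lambda/\sqrt H$, so $j$ is not live. The two arms given by Lemma~\ref{lem_window}(b) must therefore be $a$ and $b$. In that round, any other arm with $\theta_j>\theta_a$ has $n_j<H$, since $a$ is live. Its count was then also below $H$ earlier. Any other arm with $\theta_j<\theta_a$ is not live whenever $n_j\ge H$, since $n_a\ge v_0\ge H$.

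(b) Let $v'=\max(v,H)$, $s_1=\min(s,\lfloor T/\Lambda^3\rfloor)$ and $w=\Lambda\sqrt{v'}$. If $C_Kv'>s_1$, the claimed bound is trivial. Otherwise, part (a) applies with $v'$. On $\EC\cap\EA_v$, it implies $|\theta_a-\theta_b|\le4\Lambda/\sqrt{v_0}$. It also implies the following in the rounds with $t\in[s^*,s_1]$ draws remaining.
\begin{itemize}
\item[(i)] Arms other than $a,b$ are drawn at most $KH\le w^2$ times.
\item[(ii)] When $i\in\{a,b\}$ is drawn, the coefficients in \eqref{eq_Y} satisfy $1-1/L\le\gamma^2\le1$ and $|\beta|\le C\Lambda/\sqrt T$.
\end{itemize}
For the bound on $\gamma$, note that Lemma~\ref{lem_balance}(c) gives $n_i\le\nl+2Kt$, while $\nl\ge v_0$ and $t\le T/\Lambda^3$. When $s^*$ draws remain, both arms are live and $\sigma_i(s^*)\le\sqrt{s^*}/n_i$. Hence $|Y|\le2\Lambda\sqrt{s^*}\le Cw$ in that round.

Start when $s_1$ draws remain, and stop before the first draw that violates (i) or (ii). With $t$ draws remaining, let
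\[
Q_t=(1+1/L)t+w^2,\qquad g_t=\phi_{Q_t}(Y).
\]
If $a$ or $b$ is drawn, the conditional mean of $g_{t-1}$ is $\phi_{Q'}(Y+\beta)$, where $Q'=Q_{t-1}+\gamma^2\in[Q_t-2/L,\,Q_t-1/L]$. The Cauchy--Schwarz inequality gives $Y^2/Q_t\le(Y+\beta)^2/Q'+L\beta^2$. Thus
\[
\phi_{Q'}(Y+\beta)\le\exp\Bigl(\frac C{Lt}+\frac{CL\Lambda^2}T\Bigr)g_t.
\]
If another arm is drawn, then $g_{t-1}\le\sqrt{Q_t/Q_{t-1}}\,g_t\le e^{1/w^2}g_t$. The product of all these factors is at most a constant. Dividing $g$ by the running product gives a nonnegative supermartingale, also conditionally on the rewards of the other arms. It starts below $1/\sqrt{s_1}$, and on $\EC\cap\EA_v$ it reaches $c/w$. By Ville's inequality, the probability of this is at most
\[
Cw/\sqrt{s_1}\lesssim(\sqrt v+1/\delta)/\sqrt s,
\]
as claimed. \qed

\section{Proof of Lemma~\ref{lem_end}}

Let $a\in\{1,2\}$ be the drawn arm, and write $\sigma_i=\sigma_i(s)$. Let $j\ge3$ be live or in $\EI$. Then $\sigma_j^{-2}\le n_j(1+L^{-2})\lesssim1$ and $d_j\le6L$. By \eqref{eq_single} and Lemma~\ref{lem_block} with $k=s$,
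\begin{equation}\label{eq_endlower}
B_a=B\ge\exp\Bigl(-C\ell^2-\frac{d_j^2}{2\sigma_j^2}\Bigr).
\end{equation}

We first show that no arm $j\ge3$ has the largest empirical mean. Such an arm would be live and would satisfy $x_j-x_a\ge d_j$. Let $f(x)=U((x,n),s-1)$. A subgradient of $f$ is the vector of recommendation probabilities under an optimal policy. Arm $a$ is recommended only if its final mean is at least that of $j$. So convexity and the maximal inequality give
\[
f(x+te_a)-f(x)\le t_+\exp\Bigl(-\frac{(d_j-t)_+^2}{2(\sigma_a^2+\sigma_j^2)}\Bigr).
\]
We have $\sigma_a\lesssim1/T$. For $|t|\le\Lambda/n_a$, the exponential is therefore at most $2e^{-d_j^2/(2\sigma_j^2)}$. Lemma~\ref{lem_balance}(a) now yields
\[
B_a\le\frac CT\,e^{-d_j^2/(2\sigma_j^2)}+e^{-\Lambda^2/2}.
\]
The first term is $o(B)$ by \eqref{eq_endlower}, and the second is $o(B)$ because the position is active. This contradicts $B_a=B$.

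Hence $\max_ix_i=\max(x_1,x_2)\le CL/\sqrt T$, and $x_j=\max_ix_i-d_j$ for $j\in\EI$. Lemma~\ref{lem_balance}(a) also gives $B_a\le C/T$. With \eqref{eq_endlower}, this implies $n_jd_j^2\ge2L-C\ell^2$. Since $\sqrt{n_j}\,L/\sqrt T=o(1/L)$, the lemma follows. \qed

\section{Proof of Lemma~\ref{lem_dormant}}

Label arms 1 and 2 so that $n_1\ge n_2$. Then $\omega=\sigma_2(s)$. Put $d=|x_1-x_2|$ and $\rho=\sqrt{n_2/(Ts)}$, and let $j$ be dormant. Probabilities in this appendix are under $\Prob_z$.

For late positions we prove
\begin{align}
B(z,s)&\ge\frac\rho T\exp\bigl(-C\ell^2-d^2/\omega^2\bigr),\label{eq_Blow}\\
B_j(z,s)&\lesssim\frac\rho T\exp\bigl(-\ell^6-L/s\bigr).\label{eq_Bup}
\end{align}
Since $d^2/\omega^2\le\ell^5+L/s$, these imply $B_j\le B/2$, so $j$ is not drawn. We will use that in a late position $1/T\le\rho\le1$, that $1/(T\omega)\ge c\rho$, and that $n_2$ or $s$ is at least $T/(4K)$. Also, every arm $i\ge3$ has $x_i\le\min(x_1,x_2)-1/L$.

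\subsection{Late positions with $s\le L^7$}

Here $n_2\ge T/(4K)$ and $\rho\gtrsim1$. By \eqref{eq_single},
\[
G(z,s)\ge\omega\psi(d/\omega)\ge cT^{-1}e^{-d^2/\omega^2},
\]
and Lemma~\ref{lem_block} gives \eqref{eq_Blow}.

For \eqref{eq_Bup}, remove arm $j$ using Lemma~\ref{lem_remove} with $i_0=1$. We have $\sigma_1(s)^2\le\sigma_j(s)^2/T$, $\sigma_j(s)^{-2}\ge n_j(1+1/s)$ and $n_j(x_1-x_j)^2\ge(y-1/L)^2\ge y^2-1$. Hence
\[
B_j\le\exp\Bigl(-\frac{(y^2-1)(1+1/s)}{2(1+1/T)}\Bigr)\le\frac CT\,e^{-\ell^6-L/s}.
\]

\subsection{Late positions with $s>L^7$: the lower bound}

We first recall the two-armed problem \citep{Frazier08,Komiyama22}. With $t$ draws, the difference $x_1-x_2$ is a martingale with conditionally normal increments. Their variances sum to at most
\[
v(t)=\max_k\{\sigma_1(k)^2+\sigma_2(t-k)^2\}.
\]
Adding a last normal increment with the missing variance makes the total change $\Normal(0,v(t))$. By Jensen's inequality, the maximizing deterministic allocation is optimal. Its gain is $\sqrt v\,\psi(d/\sqrt v)$ at $v=v(t)$, and this function has derivative $\phi_v(d)/2$ in $v$. For $s/2+1\le t\le s$ we have $v(t)-v(t-1)\ge T^{-2}$ and $\omega^2/2\le v(t-1)\le v(t)\le2\omega^2$. Therefore
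\begin{equation}\label{eq_two}
B(z_{\{1,2\}},t)\ge\frac c{T^2\omega}e^{-d^2/\omega^2}\ge\frac{c\rho}Te^{-d^2/\omega^2}.
\end{equation}

Let $z'$ be the state after $m$ draws of each arm $i\ge3$, and let $t=s-(K-2)m$. Then $U(z,s)\ge\Ex U(z',t)$ and $U(z,t-1)\le\Ex U(z',t-1)$. By Lemma~\ref{lem_block},
\[
e^{C\ell^2}B(z,s)\ge U(z,s)-U(z,t-1)\ge\Ex B(z',t).
\]
With probability $2^{-(K-2)}$, none of the means $x_i$, $i\ge3$, has increased. They are then at least $1/L$ below $x_1$, while these arms and arm 1 have counts at least $m$. By Lemma~\ref{lem_remove}, $B(z',t)\ge B(z_{\{1,2\}},t)-\negl$ on this event. The right side of \eqref{eq_two} is at least $T^{-3}$, so \eqref{eq_Blow} follows.

\subsection{Late positions with $s>L^7$: the upper bound}

Let $z^\circ$ be the state without arm $j$, and put
\[
V^\circ=V(z^\circ,s-1),\qquad M=\max_{i\ne j}\theta_i,\qquad p=e^{-y^2/2}=e^{-\ell^6}/T,\qquad\tl=-2L^{-2}.
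\]
Since $n_1>m$, we have $\sqrt{n_1}(x_1-\tl)\ge L$. Also $\sqrt{n_j}(\tl-x_j)\ge y-2/L$. Thus $\Prob[\theta_j>\tl]$, $\Ex(\theta_j-\tl)_+$ and the density of $\theta_j$ on $[\tl,\infty)$ are all $\lesssim p$. It suffices to show $B_j\lesssim p\rho$. Terms $\negl$ are harmless because $p\rho\ge T^{-3}$.

We need three density bounds. A difference $\theta_a-\theta_b$ has density $\lesssim\sqrt{n_2}$. It has density $\lesssim1$ if $\{a,b\}\ne\{1,2\}$. The differences of two distinct pairs have joint density $\lesssim\sqrt{n_2}$. For the last claim, let $\nu_i=1/n_i$. The covariance determinant is $(\nu_a+\nu_b)(\nu_{a'}+\nu_{b'})$ for disjoint pairs, and $\nu_a\nu_b+\nu_a\nu_{b'}+\nu_b\nu_{b'}$ for pairs sharing arm $a$. In both cases it contains the product of the variances of two arms other than arm 1, which is at least $1/(L^4n_2)$.

\medskip\noindent\emph{Step 1: drawing $j$ now.}
Condition on a value $\theta_j\le\tl$. A policy that attains $V_j(z,s)$ becomes a randomized policy for $(z^\circ,s-1)$ if we simulate arm $j$ and recommend arm 1 in place of $j$. Hence
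\[
V_j(z,s)\ge\Prob[\theta_j\le\tl]\,V^\circ-\Ex(\tl-\theta_1)_+.
\]
Lemma~\ref{lem_unif} and the density bounds give $V^\circ\lesssim\min(1/\sqrt s,\sqrt{n_2}/s)\le C\rho$. Thus
\begin{equation}\label{eq_now}
V_j(z,s)\ge V^\circ-L^Cp\rho.
\end{equation}

\noindent\emph{Step 2: postponing $j$.}
Run an optimal policy for $(z^\circ,s-1)$ until its first inactive round. Let $u$ be the number of draws left, with $u=0$ if there is no such round, and let $J$ be the arm of $z^\circ$ with the largest mean at that time. By Lemma~\ref{lem_block}, the gain forgone by stopping is at most $e^{CL^2-\Lambda}$. So $\Ex[M-\theta_J]\le V^\circ+\negl$.

If $u\le1$, recommend $J$. The regret then exceeds $M-\theta_J$ by $(\theta_j-M)_+$. If $u\ge2$, draw each of $J$ and $j$ another $\lfloor u/2\rfloor$ times. Recommend $j$ if the mean of its new rewards exceeds that of $J$ by more than $w_u=2L/\sqrt{\lfloor u/2\rfloor}$, and recommend $J$ otherwise. Except with probability $\negl$, this rule chooses $j$ only if $\theta_j>\theta_J$, and it does choose $j$ if $\theta_j>\theta_J+2w_u$. The regret then exceeds $M-\theta_J$ by at most $(\theta_j-M)_+\Ind[\theta_j-M\le2w_u]$.

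The variable $\theta_j$ is independent of $(M,u)$, and $M\ge\tl$ except with probability $\negl$. Integrating over $\theta_j$ gives
\begin{equation}\label{eq_later}
V(z,s-1)\le V^\circ+L^Cp\,\Ex\frac1{1+u}+\negl.
\end{equation}

\noindent\emph{Step 3: enough draws are left.}
We show that $\Ex[1/(1+u)]\lesssim\rho$. For the run from $z^\circ$ we have $\{u<v\}=\EA_v$, so
\[
\Ex\frac1{1+u}\le\frac2{v_0}+\sum_{v=2^k\le v_0}\frac2v\Prob[\EA_v].
\]
It is therefore enough to prove $\Prob[\EA_v]\lesssim\sqrt v\,\rho$ for $v\le v_0$. For a pair $e$ of arms of $z^\circ$, let $\Delta_e$ be the absolute difference of their $\theta$-values, and let $\delta_e=\min(1,\min_{e'\ne e}\Delta_{e'})$.

If $n_2\ge T/(4K)$, we apply Lemma~\ref{lem_contest}(b) conditionally on $\theta$. Together with the density bounds, it gives
\[
\Prob[\EA_v]\lesssim\Ex\min\Bigl(1,\frac{\sqrt v+1/\delta_{\{1,2\}}}{\sqrt s}\Bigr)\lesssim\sqrt{\frac vs}\le C\sqrt v\,\rho.
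\]
Otherwise $s\ge T/(4K)$. On $\EC\cap\EA_v$, Lemma~\ref{lem_window}(b) gives a pair $e$ with $\Delta_e\le4\Lambda/\sqrt{v_0}$ whose counts are at least $v_0$ when $v_0$ draws remain. Applying Lemma~\ref{lem_contest}(b) from that round, and then the joint density bound, we get
\[
\Prob[\EA_v]\lesssim\negl+\sum_e\Ex\Bigl[\Ind\Bigl[\Delta_e\le\frac{4\Lambda}{\sqrt{v_0}}\Bigr]\min\Bigl(1,\frac{\sqrt v+1/\delta_e}{\sqrt T}\Bigr)\Bigr]\lesssim\frac{\sqrt{vn_2}}T\le\sqrt v\,\rho.
\]
Both cases use $\int_0^1\min(1,\epsilon/t)\,dt=\epsilon(1+\log(1/\epsilon))$ for $\epsilon\le1$. Subtracting \eqref{eq_now} from \eqref{eq_later} now gives $B_j\lesssim p\rho$, which proves \eqref{eq_Bup}.

\subsection{Early positions}

Here $s\ge T-CL^6$. Let $m'=\lceil L^7\rceil$ and $s'=s-2m'$, and let $z'$ be the state after $m'$ draws of each of arms 1 and 2. We show that
\begin{align}
\Ex[V_j(z',s')-V(z',s')]&\ge T^{-2}e^{-0.7\ell^4},\label{eq_adv}\\
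\Ex[V_j(z',s')]-V_j(z,s)&\lesssim T^{-2}e^{-\ell^4}.\label{eq_cost}
\end{align}
Together they give $V(z,s)\le\Ex V(z',s')<V_j(z,s)$, so $j$ is not drawn.

\medskip\noindent\emph{Proof of \eqref{eq_adv}.}
We have $d\le1.1\ell^2/\sqrt{n_2}$ and $\sigma_i(m')^2=(1-o(1))/n_i$ for $i=1,2$. Hence both $x_1'$ and $x_2'$ lie in $[x_1,x_1+1/\sqrt{m'}]$ with probability $\gtrsim e^{-0.61\ell^4}$. On this event, $(z',s')$ is a late regular position in which $d^2/\omega^2\le3$. By \eqref{eq_Blow} and \eqref{eq_Bup}, the integrand $B(z',s')-B_j(z',s')$ is at least $T^{-2}e^{-C\ell^2}$ there. It is nonnegative everywhere, which proves \eqref{eq_adv}.

\medskip\noindent\emph{Proof of \eqref{eq_cost}.}
Let $\pi$ draw $j$ at $(z,s)$ and then play optimally. Define a policy $\pi'$ that first draws and stores $m'$ rewards of each of arms 1 and 2. It then imitates $\pi$, using stored rewards whenever it can. Let $\tilde z$ be the state of $\pi$ when $\pi$ has $v_0$ draws left, and let $\EF$ be the event that some stored reward is still unused at that time. This event is determined by $\tilde z$. Outside $\EF$, the policy $\pi'$ continues to imitate $\pi$. On $\EF$, it discards the unused rewards and plays optimally for $(\tilde z,v_0-2m')$.

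The loss of $\pi'$ is at least $\Ex V_j(z',s')$. By Lemmas~\ref{lem_scale} and~\ref{lem_unif}, the left side of \eqref{eq_cost} is therefore at most
\[
\Ex\bigl[\Ind[\EF]\bigl(V(\tilde z,v_0-2m')-V(\tilde z,v_0)\bigr)\bigr]\lesssim T^{-3/2}\,\Prob[\EF,\gap(\theta)\le w]+\negl,
\]
where $w=CL/\sqrt T$. It remains to show that this probability is $\lesssim T^{-1/2}e^{-\ell^4}$. There are two cases.

First, suppose that some arm $k\ge3$ has $|\theta_k-M_k|\le w$, where $M_k=\max_{i\ne k}\theta_i$. The density of $\theta_k$ is at most $L$ everywhere and at most $Le^{-2\ell^4}$ on $[0,\infty)$. Moreover,
\[
\Prob[M_k<w]\le\Prob[\theta_1<w]\,\Prob[\theta_2<w]\le2e^{-\ell^4}.
\]
So this case has probability $\lesssim we^{-\ell^4}$.

Otherwise, arms 1 and 2 are the two best and $|\theta_1-\theta_2|\le w$. On $\EF\cap\EC$, all states of $\pi$ up to $\tilde z$ have $\|x\|_\infty\le3L$ and $\min(n_1,n_2)\le3L^7$. By Lemma~\ref{lem_window}, some pair has counts at least $v_0$ in $\tilde z$ and $\theta$-values within $4\Lambda/\sqrt{v_0}$. This pair is not $\{1,2\}$. All posterior variances at $z$ are at least $1/m$, so the two differences have joint density $\lesssim1$. Hence this case has probability $\lesssim1/T$. \qed

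\section{Proof of Lemma~\ref{lem_run}}

Unless stated otherwise, probabilities in this appendix are under $\Prob_{\bmu}$.

\subsection{The arms outside the tied pair}

Let $\EX$ be the following event on the reward sequences of arms $j\ge3$. For $j\in\EI$, the first reward lies in $[-y-1,-y]$. For $j\notin\EI$, the first reward lies in $[-4\ell^4/|\mu_j|-1,\,-4\ell^4/|\mu_j|]$, and all running averages of the later rewards lie in $[2\mu_j,3\mu_j/4]$. By the strong law of large numbers, the last requirement has positive probability, and it does not depend on $T$. Since $y=\sqrt{2L}+o(1)$,
\begin{equation}\label{eq_X}
\Prob[\EX]\ge T^{-r}\exp\bigl(-D\sqrt{2L}-C\ell^8\bigr).
\end{equation}
From now on we condition on reward sequences in $\EX$. For $j\ge3$ outside $\EI$, we have $x_{j,n}\ge-L$ and
\[
nx_{j,n}\le-\frac{2\ell^4}{|\mu_j|}-\frac{n|\mu_j|}2\le-2\ell^2\sqrt n.
\]
In particular, such an arm is dormant once $n\ge4y^2/\mu_j^2$. The arms in $\EI$ are dormant from the start. By Lemma~\ref{lem_dormant}, as long as all earlier positions were regular, we have $\sum_{j\ge3}n_j\le C_1L$ for a constant $C_1\ge1$. The regularity conditions on arms $j\ge3$ then hold in the current position.

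By Lemma~\ref{lem_balance}(b), a drawn arm satisfies $2n_i\le T+(K-2)s\le T+(K-2)(T-n_i)$. So no count ever exceeds $(1-1/K)T+1$, and
\[
\nl+s\ge T/K-1-C_1L\ge T/(2K).
\]
It remains to enforce the conditions on $x_1$ and $x_2$.

\subsection{The first part of the run}

Let $s_0=\lfloor T/(4K)\rfloor$, and let $S_{i,n}$ be the sum of the first $n$ rewards of arm $i\in\{1,2\}$. The maximal inequality on dyadic blocks shows that $|S_{i,n}|\le0.05\ell^2\sqrt n$ for all $n\le T$ with probability at least $1/2$. Translating a symmetric set by $h$ multiplies its standard normal measure by at least $e^{-\|h\|^2/2}$. We translate the partial sums by $1.05\ell^2\sqrt{\min(n,m)}$, for which $\|h\|^2\le C\ell^4\log m\le C\ell^5$. Hence, with probability at least $e^{-C\ell^5}$, both arms satisfy
\[
\ell^2\le\sqrt n\,x_{i,n}\le1.1\ell^2\quad(n\le m),\qquad|\sqrt n\,x_{i,n}|\le1.1\ell^2\quad(n>m)
\]
for all counts reached until $s_0$ draws remain. For $s\ge s_0$ we have $\omega^2\ge c/\nl$, so all these positions are regular. Condition on such a history. From here on $\nl\ge T/(4K)\ge s_0$.

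\subsection{Keeping the pair close until the end}

Let $u$ be $s_0$ minus the number of further draws of arms 1 and 2. Then $u-C_1L\le s\le u$. Let $Y_u=\nl(x_1-x_2)$ and $Z_u=n_1|x_1|+n_2|x_2|$. Both $|Y_{s_0}|$ and $Z_{s_0}$ are at most $2.2\ell^2\sqrt T$. Put $u_1=\lceil2C_1L\rceil$, and let $C_2$ be a large constant. We stop the process when one of the following fails:
\begin{equation}\label{eq_tube}
Z_u\le\ell^3\sqrt T,\qquad|Y_u|\le C_2\ell^2\sqrt u\quad(u\ge u_1),\qquad|Y_u|\le\sqrt L/2\quad(u<u_1).
\end{equation}
Before stopping, the position is late and regular. Indeed, $|x_i|\le C\ell^3/\sqrt T$ for $i=1,2$, we have $(x_1-x_2)^2/\omega^2\le2Y_u^2/s$, and $s\ge u/2$ when $u\ge u_1$. So $\EW$ occurs on the event $\mathcal{E}$ that the process is never stopped.

Before stopping, Lemma~\ref{lem_balance}(b) gives $n_i\le\nl+Ku+C_1L$ whenever $i\in\{1,2\}$ is drawn. The coefficients in \eqref{eq_Y} therefore satisfy
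\[
1\le\gamma_u^{-2}\le1+C(u+L)/T,\qquad|\beta_u|\le CZ_u/T.
\]
Define a law $\Prob'$ by giving each reward of arms 1 and 2 before stopping a predictable mean $h_u$, chosen so that
\[
Y_{u-1}=(1-\alpha_u)Y_u+\gamma_u\xi_u,\qquad\alpha_u=\begin{cases}1/u&(u>2u_1),\\ \ell^2/L&(u\le2u_1),\end{cases}
\]
with $\xi_u$ conditionally standard normal. Thus $|h_u|=|\alpha_uY_u+\beta_u|/\gamma_u$.

\medskip\noindent\emph{The event $\mathcal{E}$ is likely under $\Prob'$.}
Each of the next three estimates holds up to the stopping time with $\Prob'$-probability $1-o(1/L)$.

For $u\ge2u_1$, the ratio $Y_u/u$ is a martingale as $u$ decreases. Its accumulated variance at index $u$ is at most $\sum_{k\ge u}k^{-2}\le(u+1)/u^2$. The maximal inequality on dyadic blocks gives $|Y_u/u-Y_{s_0}/s_0|\le\ell^2/\sqrt u$ for all these $u$. Hence $|Y_u|\le(C_2/2)\ell^2\sqrt u$ if $C_2$ is large enough.

For $u<2u_1$, $Y_u$ equals $(1-\ell^2/L)^{2u_1-u}Y_{2u_1}$ plus a sum of martingale increments with total variance at most $L/\ell^2$. By a union bound, these sums are all at most $\sqrt L/4$ in absolute value. For $u<u_1$, the first term is at most $Ce^{-2\ell^2}\ell^2\sqrt L\le\sqrt L/4$ in absolute value. So both conditions on $Y_u$ in \eqref{eq_tube} hold.

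The centered parts of the new rewards of each arm have partial sums at most $\ell^2\sqrt T$ in absolute value. Also $\sum_u\alpha_u|Y_u|\le C\ell^2\sqrt T$ by \eqref{eq_tube}. Hence
\[
Z_u\le C\ell^2\sqrt T+\frac CT\sum_{k>u}Z_k.
\]
Gronwall's inequality gives $Z_u\le C\ell^2\sqrt T$, which is below $\ell^3\sqrt T$. We conclude that $\Prob'[\mathcal{E}]\ge1-1/L$.

\medskip\noindent\emph{The cost of the change of measure.}
We have $\mathrm{KL}(\Prob'\|\Prob)=\frac12\Ex'\sum_uh_u^2$, where the sum is over the draws before stopping. Expand $h_u^2=(\alpha_uY_u+\beta_u)^2/\gamma_u^2$. By \eqref{eq_tube}, the terms that contain $\beta_u$ sum to at most $C\ell^6$, and the terms $\alpha_u^2Y_u^2/\gamma_u^2$ with $u\le2u_1$ sum to at most $C\ell^8$. By the variance bound for $Y_u/u$, the remaining terms have total expectation at most
\[
\sum_{2u_1<u\le s_0}\Bigl(1+\frac{Cu}T\Bigr)\Bigl(\frac{u+1}{u^2}+\frac{C\ell^4}T\Bigr)\le L+C\ell^4.
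\]
So $\mathrm{KL}(\Prob'\|\Prob)\le L/2+C\ell^8$. The data-processing inequality, used as in \citet{Kaufmann16}, gives
\[
\log\frac1{\Prob[\mathcal{E}]}\le\frac{\mathrm{KL}(\Prob'\|\Prob)+\log2}{\Prob'[\mathcal{E}]}\le\frac L2+C\ell^8.
\]
Multiplying this conditional probability by $e^{-C\ell^5}$ for the first part of the run, and by \eqref{eq_X}, gives $\Prob[\EW]\ge F(T)e^{-C\ell^8}$. \qed

\end{document}
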